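# LINEAR VECTOR OPTIMIZATION. THE SOLVABILITY SETS OF PARAMETRIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Linear vector semi-infinite problems with $l$ criteria, more than $l$ variables and an infinite compact index set are considered. The right-hand side depends affinely on $\lambda\in[0,1]$. It is shown that the possible sets of values $\lambda$ admitting an efficient point are exactly the $F_\sigma$ sets if $l=1$, the $G_{\delta\sigma}$ sets if $l=2$, and the analytic sets if $l\ge3$. For an infinite metrizable compact index set, the set of all solvable problems is Borel if and only if there are at most two criteria or at most three variables. The role of the Slater condition and the domination property are also examined.

**0. Introduction.** This paper starts from a remark of Todorov [1]. The problems having an efficient point and those having a weakly efficient point form different sets, although the difference is nowhere dense. We ask how these sets can differ along a segment on which only the right-hand side changes.

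We begin with the definitions. Let $T$ be a compact Hausdorff space and let $\Theta$ be the Banach space $C(T)^N\times C(T)\times\mathbf R^{Nl}$. For $\sigma=(B,b,P)\in\Theta$ put
$$P(x)=(\langle p_1,x\rangle,\dots,\langle p_l,x\rangle),\qquad Z(\sigma)=\{x\in\mathbf R^N:\langle B(t),x\rangle\le b(t),\ t\in T\}.$$
The signs $\le$ and $<$ between vectors are understood coordinatewise. A point $y$ of $X\subset\mathbf R^l$ is *minimal* if no other $y'\in X$ satisfies $y'\le y$. It is *weakly minimal* if no $y'\in X$ satisfies $y'<y$.

**Definition 0.1.** *A point $x\in Z(\sigma)$ is (weakly) efficient if $P(x)$ is (weakly) minimal in $P(Z(\sigma))$. The problem $\sigma$ is nice if all its weakly efficient points are efficient.*

We write $E(\sigma)$ for the efficient set. As in [1], $L_M$ and $L_W$ are the sets of problems having an efficient and a weakly efficient point, respectively. The open set $\Theta_0$ consists of the problems satisfying the *Slater condition*: some $x$ makes all constraints strict.

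**Definition 0.2.** *A family is a segment $\sigma_\lambda=(B,b+\lambda b',P)$, $\lambda\in[0,1]$, in $\Theta$. It is a Slater family if it lies in $\Theta_0$. Put*
$$M=\{\lambda:\sigma_\lambda\in L_M\},\quad W=\{\lambda:\sigma_\lambda\in L_W\},\quad D=\{\lambda:\sigma_\lambda\text{ is not nice}\}.$$
*We call $M$ the solvability set of the family.*

Clearly $W=M\cup D$. Our question is which sets $M$, and which triples $(M,W,D)$, occur.

Recall that an *analytic* set is a continuous image of a Borel subset of a Polish space, and a *coanalytic* set is the complement of an analytic one. Some analytic subsets of $[0,1]$ are not Borel [2].

**Definition 0.3.** *$\mathcal C_1$ and $\mathcal C_2$ are the classes of $F_\sigma$ and $G_{\delta\sigma}$ subsets of $[0,1]$. For $j\ge3$, $\mathcal C_j$ is the class of its analytic subsets. Throughout,*
$$k=\min\{l,N-1\}.$$

The answer is Theorem 2.4. For infinite $T$ and $k\ge1$, the solvability sets are exactly the members of $\mathcal C_k$. For example, take four variables, three criteria and $T=[0,1]^3$. Then every analytic subset of $[0,1]$ is the solvability set of a Slater family with $C^\infty$ data and $W=[0,1]$. In these dimensions, therefore, no Borel condition on the data is necessary and sufficient for the existence of an efficient point.

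Solvability sets are a classical subject of parametric optimization [3]. For finite $T$ the set $M$ is an interval, possibly empty. Proposition 1.6 of [1] shows that $L_W\cap\Theta_0$ is $F_\sigma$, and we reuse its argument below. For $l=1$ and metrizable $T$, the set $L_M$ is Borel by a theorem of Brown and Purves [4]. Conditions for the existence of efficient points and for the domination property can be found in [5,6] and, for semialgebraic data, in [7].

Non-Borel sets of norm-attaining functionals occur in infinite-dimensional spaces [8]. In finite dimensions, Holický and Keleti [9] studied the Borel classes of sets of extreme points. We use two old ideas from convexity: placing prescribed fibres over a strictly convex surface, and representing a convex $F_\sigma$ set as a projection of a closed convex set. To our knowledge the latter is due to Klee [10]. We know of no earlier description of the solvability sets of vector semi-infinite problems.

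**1. Descriptive properties of the solvability sets.** Write $\Sigma(y)=y_1+\dots+y_l$. For a subspace $V\subset\mathbf R^l$ put
$$C_V=V\cap\mathbf R^l_+,\qquad V^+=\{\alpha\in V:\langle\alpha,c\rangle>0\text{ for all }c\in C_V\setminus\{0\}\}.$$
The set $V^+$ is open in $V$, hence $\sigma$-compact. By $X^\alpha$ we denote the set of minimizers of $\langle\alpha,\cdot\rangle$ on $X$.

**Lemma 1.1.** *Let $X$ be a convex subset of a translate of $V$.*

*a) If $C_V\ne\{0\}$, every minimal point of $X$ lies in $X^\alpha$ for some $\alpha\in V\setminus\{0\}$ which is nonnegative on $C_V$.*

*b) Let $\dim V\le2$. There is a set $\Omega\subset V$ of at most two points, depending only on $V$ and empty if $\dim V\le1$, such that $y$ is minimal in $X$ if and only if one of the following holds:*

*(i) $y\in X^\alpha$ for some $\alpha\in V^+$;*

*(ii) $y$ minimizes $\Sigma$ on $X^\alpha$ for some $\alpha\in\Omega$.*

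*At most two points satisfy (ii).*

Proof. a) Let $y$ be minimal and $0\ne c\in C_V$. Then $y-\varepsilon c\notin X+C_V$ for all $\varepsilon>0$. Hence a hyperplane of $y+V$ supports $X+C_V$ at $y$. Its inner normal is the required $\alpha$.

b) If $C_V=\{0\}$, all points are minimal and $0\in V^+$, so we take $\Omega=\emptyset$. Otherwise let $\Omega$ consist of the unit vectors of $V\setminus V^+$ which are nonnegative on $C_V$. There are none if $\dim V=1$. There are two if $\dim V=2$, since $C_V$ is then a ray or an angle smaller than $\pi$.

For $\alpha\in\Omega$ the set $X^\alpha$ lies on a line parallel to a nonzero vector of $C_V$. So it is totally ordered, and $\Sigma$ is strictly increasing on it. With a), this proves the necessity and the last assertion.

Conversely, let $y$ satisfy (i) or (ii), and let $y'\in X$, $y'\le y$. Then $y-y'\in C_V$ and $\langle\alpha,y-y'\rangle\le0$. In case (i) this gives $y'=y$. In case (ii) it gives $y'\in X^\alpha$, so $\Sigma(y')\ge\Sigma(y)$ and again $y'=y$. □

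Subscripts will denote sections of sets, and $\operatorname{pr}$ the projection onto the $\lambda$-axis.

**Lemma 1.2.** *If $H\subset[0,1]\times\mathbf R$ is $\sigma$-compact, the set of $\lambda$ for which $H_\lambda$ has a least element is $G_{\delta\sigma}$.*

Proof. Let $H=\bigcup K_n$ with $K_n$ compact, and call the second coordinate $v$. The section $H_\lambda$ has a least element belonging to $(K_n)_\lambda$ exactly when $\lambda$ lies in
$$\operatorname{pr}K_n\setminus\bigcup_{\rho\in\mathbf Q}\Big(\operatorname{pr}(H\cap\{v\le\rho\})\setminus\operatorname{pr}(K_n\cap\{v\le\rho\})\Big).$$
Each term of the union is $F_\sigma$, so the displayed set is $G_\delta$. Now take the union over $n$. □

For $Y\subset[0,1]\times\mathbf R^l$ let $M(Y)$ and $W(Y)$ be the sets of $\lambda$ for which $Y_\lambda$ has a minimal and a weakly minimal point, respectively. Let $D(Y)$ be the set of $\lambda$ for which some weakly minimal point of $Y_\lambda$ is not minimal.

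The *value set* of a family is $Y=\{(\lambda,P(x)):x\in Z(\sigma_\lambda)\}$. It is a linear image of a closed convex set, so it is convex and $\sigma$-compact. For this set, $M(Y)=M$, $W(Y)=W$ and $D(Y)=D$.

**Proposition 1.3.** *Let $Y\subset[0,1]\times\mathbf R^l$ be convex and $\sigma$-compact. Then $W(Y)$ and $D(Y)$ are $F_\sigma$. If all $Y_\lambda$ lie in translates of one subspace $V$ with $\dim V\le j$, where $j\ge1$, then $M(Y)\in\mathcal C_j$.*

Proof. Let $J$ be the interior in $\mathbf R$ of the interval $\operatorname{pr}Y$. Our classes are preserved by adding finitely many points, so we need only consider $\lambda\in J$. Put
$$\Gamma=\{(\lambda,y,\alpha):\lambda\in J,\ \alpha\in\mathbf R^l,\ y\in(Y_\lambda)^\alpha\}.$$

Let $(\lambda_n,y_n,\alpha_n)\in\Gamma$ converge to $(\lambda,y,\alpha)$ with $\lambda\in J$ and $y\in Y_\lambda$. Take $y'\in Y_\lambda$, and join $(\lambda,y')$ by segments to points of $Y$ lying on both sides of $\lambda$. For large $n$ these segments give points $y'_n\in Y_{\lambda_n}$ with $y'_n\to y'$. From $\langle\alpha_n,y_n\rangle\le\langle\alpha_n,y'_n\rangle$ we get $\langle\alpha,y\rangle\le\langle\alpha,y'\rangle$. Thus $\Gamma$ is relatively closed in the $\sigma$-compact set $(Y\cap\{\lambda\in J\})\times\mathbf R^l$, and so it is $\sigma$-compact.

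By separation, $y$ is weakly minimal in $Y_\lambda$ if and only if $y\in(Y_\lambda)^\alpha$ for some $\alpha\in\mathbf R^l_+\setminus\{0\}$. Hence the pairs $(\lambda,y)$ with $\lambda\in J$ and $y$ weakly minimal form a $\sigma$-compact set. The pairs $(\lambda,y)\in Y$ with $y$ not minimal also form a $\sigma$-compact set, being a projection of
$$\{(\lambda,y,y'):y,y'\in Y_\lambda,\ y'\le y,\ y'\ne y\}.$$
It follows that $W(Y)$ and $D(Y)$ are $F_\sigma$. It also follows that $M(Y)$ is a projection of a Borel set, which settles the case $j\ge3$.

Let $j\le2$ and apply Lemma 1.1 b). The values $\lambda\in J$ admitting a point of type (i) form the $F_\sigma$ set $\operatorname{pr}(\Gamma\cap\{\alpha\in V^+\})$. If $j=1$, there are no points of type (ii). If $j=2$, the values admitting a point of type (ii) form a $G_{\delta\sigma}$ set, by Lemma 1.2 applied to $\{(\lambda,\Sigma(y)):(\lambda,y,\alpha)\in\Gamma\}$ for each $\alpha\in\Omega$. □

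The rank of $P$ is either at most $k$ or equal to $N$. The second case is elementary and well known.

**Lemma 1.4.** *Let $\operatorname{rank}P=N$. Then $\sigma\in L_M$ if and only if $Z(\sigma)\ne\emptyset$ and no unit vector $d$ satisfies $P(d)\le0$ and $\langle B(t),d\rangle\le0$ for all $t$.*

Proof. Such a vector has $P(d)\neq0$, so adding it improves every feasible point. If there is none and $x_0\in Z(\sigma)$, then $\{x\in Z(\sigma):P(x)\le P(x_0)\}$ is compact. A minimizer of $\Sigma\circ P$ on this set is efficient. □

For finite $S\subset T$ let $Z_S(\sigma)$ be the set of feasible points at which all constraints from $S$ are active. Let $E_S(\sigma)$ be the efficient set of $P$ on $Z_S(\sigma)$.

**Lemma 1.5.** *Fix $B$ and $P$, let $V=P(\mathbf R^N)$, and suppose that $C_V\ne\{0\}$. There are a collection $\mathcal S$ of finite subsets of $T$ and subspaces $V_S$ of dimension $\dim V-1$ with the following property. Whenever $\sigma=(B,b,P)\in\Theta_0$,*
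$$E(\sigma)=\bigcup_{S\in\mathcal S}E_S(\sigma),$$
*and $P(Z_S(\sigma))$ lies in a translate of $V_S$ for each $S\in\mathcal S$.*

Proof. Let $S\in\mathcal S$ if there are $\alpha\in V\setminus\{0\}$, nonnegative on $C_V$, and numbers $\mu_t>0$ such that
$$\sum_i\alpha_ip_i+\sum_{t\in S}\mu_tB(t)=0.$$
Fix one such choice for each $S$, and put $V_S=V\cap\alpha^\perp$. For $x\in Z(\sigma)$ we have
$$\langle\alpha,P(x)\rangle\ge-\sum_{t\in S}\mu_tb(t),$$
with equality exactly on $Z_S(\sigma)$. So $P(Z_S(\sigma))$ lies in a translate of $V_S$. Moreover, if $x\in Z_S(\sigma)$, $x'\in Z(\sigma)$ and $P(x')\le P(x)$, then $x'\in Z_S(\sigma)$. Hence $E_S(\sigma)=E(\sigma)\cap Z_S(\sigma)$.

Under the Slater condition, if $x$ minimizes $\langle c,\cdot\rangle$ on $Z(\sigma)$, then $-c$ is a finite nonnegative combination of vectors $B(t)$ active at $x$. This is the Karush–Kuhn–Tucker theorem [11, Ch. 7]. With Lemma 1.1 a), it shows that every efficient point lies in some $Z_S(\sigma)$, $S\in\mathcal S$. □

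The space $T$ is *scattered* if each of its nonempty subsets has an isolated point. For metrizable compact $T$ this means that $T$ is countable. By [12], continuous real functions on a scattered compact space have countable range, while every other compact Hausdorff space maps continuously onto $[0,1]$.

**Theorem 1.6.** *Let $k\ge1$. For every family, $W$ and $D$ are $F_\sigma$ and $M\in\mathcal C_k$. If $T$ is scattered and $k\ge2$, then $M\in\mathcal C_{k-1}$ for every Slater family.*

Proof. The assertion about $W$ and $D$ is in Proposition 1.3. Put $V=P(\mathbf R^N)$. If $\dim V=N$ or $C_V=\{0\}$, then $M$ is empty or is the interval $\{\lambda:Z(\sigma_\lambda)\neq\emptyset\}$; in the first case this follows from Lemma 1.4. Otherwise $\dim V\le k$, and Proposition 1.3 gives $M\in\mathcal C_k$.

In this remaining case, let $T$ be scattered and let the family be Slater. Replacing $T$ by its image under $(B,b,b')$, we may assume that $T$ is countable. Then $\mathcal S$ is countable and independent of $\lambda$. By Lemma 1.5,
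$$M=\bigcup_{S\in\mathcal S}M\big(\{(\lambda,P(x)):x\in Z_S(\sigma_\lambda)\}\big).$$
Each term belongs to $\mathcal C_{k-1}$ by Proposition 1.3, and this class is closed under countable unions. □

To pass from segments to the whole of $\Theta$ we need the theorem of Arsenin and Kunugui [2, 18.18].

**Theorem 1.7.** *Let $X$ be a Polish space. If a Borel subset of $X\times\mathbf R^N$ has $\sigma$-compact sections over all points of $X$, then its projection onto $X$ is Borel.*

We also use the elementary fact that the projection onto $X$ of an $F_\sigma$ subset of $X\times\mathbf R^N$ is $F_\sigma$. For metrizable $T$ the space $\Theta$ is Polish.

**Proposition 1.8.** *Let $T$ be metrizable. Then $L_M$ is analytic. It is Borel if $T$ is finite or $k\le2$. If $T$ is countable and $k=3$, then $L_M\cap\Theta_0$ is Borel.*

Proof. The pairs $(\sigma,x)$ with $x\in Z(\sigma)$ form a closed set. Those among them with $x\notin E(\sigma)$ form an $F_\sigma$ set, by the preceding fact. Hence the graph of $E$ is Borel and $L_M$ is analytic. For finite $T$ the set $L_M$ is semialgebraic by the Tarski–Seidenberg theorem.

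Lemma 1.4 shows that $L_M\cap\{\operatorname{rank}P=N\}$ is Borel. By Theorem 1.7, it remains to show that $E(\sigma)$ is $\sigma$-compact in the stated cases when $\operatorname{rank}P\le k$.

Let $Z$ be closed and convex, with $P(Z)$ in a translate of a subspace $V$ of dimension at most two. The set $\{(x,\alpha)\in Z\times V^+:P(x)\in P(Z)^\alpha\}$ is closed in $Z\times V^+$, hence $\sigma$-compact. By Lemma 1.1 b), the efficient set of $P$ on $Z$ is the union of its projection and at most two fibres of $P|_Z$. So it is $\sigma$-compact, which settles $k\le2$.

In the last case either all feasible points are efficient, or Lemma 1.5 expresses $E(\sigma)$ as a countable union of efficient sets of the kind just considered. □

For $x\in Z(\sigma)$ put $Z(\sigma,x)=\{x'\in Z(\sigma):P(x')\le P(x)\}$. The problem has the *domination property* if each of these sets contains an efficient point. Let $I(\sigma,x)$ be the set of $i$ for which $\langle p_i,\cdot\rangle$ is not constant on $Z(\sigma,x)$.

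**Proposition 1.9.** *The domination property fails if and only if, for some $x\in Z(\sigma)$, the set $I=I(\sigma,x)$ is nonempty and the criteria $(p_i)_{i\in I}$ have no weakly efficient point on $Z(\sigma,x)$. For metrizable $T$, the problems with the domination property form a coanalytic set.*

Proof. If $x$ is as stated, every point of $Z(\sigma,x)$ can be improved in the criteria from $I$ without changing the others. So none of these points is efficient.

Conversely, let $Z(\sigma,x_0)$ contain no efficient point. Choose $x$ in it so that $I=I(\sigma,x)$ has as few elements as possible. Then $I\ne\emptyset$. For $x'\in Z(\sigma,x)$ we have $I(\sigma,x')\subset I$, hence equality. Thus for each $i\in I$ some point of $Z(\sigma,x')$ is strictly better than $x'$ in criterion $i$. The average of these points is strictly better in all criteria from $I$.

Now let $T$ be metrizable and fix $I\neq\emptyset$. Each condition $i\in I(\sigma,x)$ is $F_\sigma$, so the condition $I(\sigma,x)=I$ is Borel. Consider the triples $(\sigma,x,x')$ such that $x'$ is weakly efficient on $Z(\sigma,x)$ for $(p_i)_{i\in I}$. They form the difference of a closed set and an $F_\sigma$ set, and the sections over $(\sigma,x)$ are closed. By Theorem 1.7, the existence of such an $x'$ is a Borel condition on $(\sigma,x)$. The problems without the domination property therefore form a projection of a Borel set. □

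**2. Problems with prescribed solvability sets.** We now show that the bounds of Theorem 1.6 are attained. The first lemma is the projection result mentioned in the introduction; we prove the form we need.

**Lemma 2.1.** *For every convex $\sigma$-compact $Y\subset\mathbf R^d$ there are affine functions $g_n$ with $Y=\{y:\sup_n g_n(y)<\infty\}$.*

Proof. If $Y=\emptyset$, take $g_n=n$. Otherwise write $Y=\bigcup_{j\ge1}K_j$, with $K_j$ compact and contained in the ball of radius $j$. Let $K$ be the closed convex hull of $\bigcup_jK_j\times[j^2,\infty)$. We claim that its projection onto $\mathbf R^d$ is $Y$.

By Carathéodory's theorem, a point $(y,u)\in K$ is a limit of convex combinations
$$\sum_{i=1}^{d+2}\mu_{in}(y_{in},u_{in}),\qquad y_{in}\in K_{j(i,n)},\quad u_{in}\ge j(i,n)^2.$$
The numbers $\mu_{in}j(i,n)^2$ are bounded. Pass to a subsequence on which the weights converge and, for each $i$, either $j(i,n)\to\infty$, or $j(i,n)$ is constant and $y_{in}$ converges. For indices of the first kind, $\mu_{in}\to0$ and $\mu_{in}y_{in}\to0$. So $y$ is a convex combination of the limits for the remaining indices, and $y\in Y$.

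Thus $K$ is the epigraph of a proper closed convex function with domain $Y$. This function is the supremum of its affine minorants [13, Theorem 12.1], hence of a countable dense set of them. □

Let $T$ be infinite and let $f_n$ be affine functions on a Euclidean space. Write $\|f_n\|$ for the sum of the absolute values of the coefficients, including the constant term. The space $T$ contains a sequence of disjoint nonempty open sets. So there are nonzero continuous functions $\theta_n\ge0$ with
$$\theta_n\theta_m=0\quad(n\ne m),\qquad\|\theta_n\|_\infty\|f_n\|\le2^{-n}.$$
The affine function
$$e_\tau=\sum_n\theta_n(\tau)f_n\tag{1}$$
depends continuously on $\tau\in T$. The system $e_\tau\ge0$, $\tau\in T$, is equivalent to the system $f_n\ge0$, $n\ge1$. If $T=[0,1]$, we choose smooth $\theta_n$ with $\|\theta_n\|_{C^n}\|f_n\|\le2^{-n}$, and the dependence on $\tau$ is $C^\infty$.

**Lemma 2.2.** *Let $T$ be infinite and let $Y\subset\mathbf R^d$ be convex and $\sigma$-compact. There are affine functions $e_\tau(y,u)$ on $\mathbf R^d\times\mathbf R$, continuous in $\tau\in T$ and $C^\infty$ if $T=[0,1]$, such that for all $y\in\mathbf R^d$ and $\delta\in\mathbf R$ the system*
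$$\delta+e_\tau(y,u)\ge0,\qquad\tau\in T,$$
*has a solution $u$ if and only if either $\delta>0$, or $\delta=0$ and $y\in Y$. If $\delta>0$, some $u$ makes all inequalities strict.*

Proof. Use (1) with $f_n=u-g_n(y)$, where the $g_n$ come from Lemma 2.1. Choose $\tau_n$ with $\theta_n(\tau_n)>0$. Then $e_{\tau_n}(y,u)\to0$, so solvability requires $\delta\ge0$. For $\delta=0$ the system says that $u\ge\sup_n g_n(y)$.

Finally, if $u\ge\max\{0,g_1(y),\dots,g_n(y)\}$, then $e_\tau(y,u)\ge-2^{-n}\max\{1,\|y\|_\infty\}$ for all $\tau$. For $\delta>0$ and large $n$ this exceeds $-\delta$. □

Put $\Delta=[-\frac12,\frac12]$ and $\gamma_\lambda(s)=(\lambda^2+s^2-s,\ \lambda^2+s^2+s)$.

**Proposition 2.3.** *Let $T=[0,1]^3$. In each case below let $H$ be $\sigma$-compact. Then there is a Slater family with $C^\infty$ data, $j$ criteria and $j+1$ variables whose value set $Y$ is as stated.*

*a) $j=1$ and $H\subset[0,1]$. Here $Y_\lambda=[\lambda^2,\infty)$ for $\lambda\in H$, and $Y_\lambda=(\lambda^2,\infty)$ otherwise.*

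*b) $j=2$ and $H\subset[0,1]\times\mathbf R$ has convex sections $H_\lambda$. Here*
$$Y_\lambda=\big((\lambda^2,\infty)\times\mathbf R\big)\cup\big(\{\lambda^2\}\times H_\lambda\big).$$

*c) $j=3$ and $H\subset[0,1]\times\Delta\times\mathbf R$ has convex sections $H_{\lambda,s}$. The weakly minimal points of $Y_\lambda$ are the points $(\gamma_\lambda(s),v)$ with $s\in\Delta$, $v\in H_{\lambda,s}$. The points of $Y_\lambda$ below such a point are the points $(\gamma_\lambda(s),v')$ with $v'\in H_{\lambda,s}$, $v'\le v$. If $y\in Y_\lambda$ is not weakly minimal, then $\gamma_\lambda(s)<(y_1,y_2)$ for some $s\in\Delta$.*

Proof. We start with c). The set
$$\widehat H=\operatorname{conv}\{(\lambda,s,\lambda^2+s^2,v):(\lambda,s,v)\in H\}$$
is convex and $\sigma$-compact. Its points $(\lambda,s,h,v)$ satisfy $h\ge\lambda^2+s^2$. The function $\lambda^2+s^2$ is strictly convex and the sections of $H$ are convex. Hence a point with $h=\lambda^2+s^2$ belongs to $\widehat H$ exactly when $(\lambda,s,v)\in H$.

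Take $e_\tau$, $\tau\in[0,1]$, from Lemma 2.2 for $\widehat H$. Our variables are $x=(s,h,v,u)$, the criteria are
$$P(x)=(h-s,\ h+s,\ v),$$
and the constraints are
$$h-2t_1\lambda-2t_2s+t_1^2+t_2^2+e_\tau(\lambda,s,h,v,u)\ge0,\qquad(t_1,t_2,\tau)\in[-1,1]^2\times[0,1].\tag{2}$$
They are jointly affine in $(\lambda,x)$, so $\lambda$ enters only the right-hand side. The index set is an affine copy of $[0,1]^3$.

Let $\psi(s)=\max_{|t|\le1}(2ts-t^2)$. This equals $s^2$ for $|s|\le1$, and $2|s|-1<s^2$ otherwise. Minimizing (2) over $t_1,t_2$ gives the system of Lemma 2.2 with $\delta=h-\lambda^2-\psi(s)$. So the family is Slater, and $(s,h,v)$ extends to a feasible point in exactly two cases:

(I) $h>\lambda^2+\psi(s)$, with $v$ arbitrary;

(II) $s\in\Delta$, $h=\lambda^2+s^2$ and $v\in H_{\lambda,s}$.

A point of type (I) is not weakly efficient, since $h$ and $v$ can both be decreased. If $s'$ is the point of $\Delta$ nearest to $s$, then $\psi(s)-\psi(s')\ge|s-s'|$. Therefore $\gamma_\lambda(s')<(h-s,h+s)$.

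Let $(s_0,h_0,v_0)$ be of type (II), and let a feasible $(s,h,v)$ be no worse in the first two criteria. This means that
$$h-h_0\le-|s-s_0|.$$
If $(s,h,v)$ is of type (I), then $h-h_0>\psi(s)-\psi(s_0)\ge2s_0(s-s_0)\ge-|s-s_0|$. If it is of type (II) and $s\neq s_0$, then $h-h_0=(s+s_0)(s-s_0)>-|s-s_0|$. Both are contradictions, so $(s,h)=(s_0,h_0)$. This proves c).

For b), delete $s$ and the terms containing $t_2$, and use the criteria $(h,v)$. For a), delete $v$ as well. In both cases $\delta=h-\lambda^2$, and Lemma 2.2 gives the stated sets. □

We can now state the main result.

**Theorem 2.4.** *Let $T$ be an infinite compact Hausdorff space and let $k=\min\{l,N-1\}\ge1$.*

*a) The solvability sets of families in $\Theta$ are exactly the members of $\mathcal C_k$.*

*b) If $T$ is not scattered, the same holds for Slater families. If moreover $k\ge2$, a triple $(M,W,D)$ of subsets of $[0,1]$ comes from a Slater family if and only if*
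$$M\in\mathcal C_k,\qquad W\text{ and }D\text{ are }F_\sigma,\qquad W=M\cup D.$$
*For $T=[0,1]^3$ the data can be chosen $C^\infty$.*

*c) If $T$ is scattered and $k\ge2$, the solvability sets of Slater families are exactly the members of $\mathcal C_{k-1}$.*

Proof. All necessity statements follow from Theorem 1.6. For the sufficiency, observe that we may repeat a criterion or add a variable which occurs nowhere. Neither operation affects $M$, $W$, $D$ or the Slater condition. It is therefore enough to construct families with $j$ criteria and $j+1$ variables for some $j\le k$.

b) First let $T=[0,1]^3$ and $j=\min\{k,3\}$. If $j=1$, apply Proposition 2.3 a) with $H=M$. If $j\ge2$ and only $M$ is prescribed, put $W=D=[0,1]$.

Let $j=2$. Write $[0,1]\setminus M=\bigcap_{n\ge1}R_n$ with decreasing $F_\sigma$ sets $R_n$, and put
$$H=(W\times\{1\})\cup(D\times[1,2])\cup\bigcup_n\big((D\cap R_n)\times[1/n,2]\big).$$
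This set is $\sigma$-compact. Its section $H_\lambda$ is:

- empty if $\lambda\notin W$;
- a single point if $\lambda\in W\setminus D$, in which case $\lambda\in M$;
- a nondegenerate compact interval if $\lambda\in D\cap M$;
- the interval $(0,2]$ if $\lambda\in D\setminus M$.

In Proposition 2.3 b) the weakly minimal points are $(\lambda^2,v)$, $v\in H_\lambda$. Such a point is minimal exactly when $v$ is least in $H_\lambda$. So we obtain the prescribed triple.

Let $j=3$. An analytic subset of $[0,1]$ is the projection of a closed subset of $[0,1]\times\mathbf N^{\mathbf N}$ [2, 14.3], and $\mathbf N^{\mathbf N}$ is homeomorphic to $\Delta\setminus\mathbf Q$. Hence $M=\operatorname{pr}G$, where $G\subset[0,1]\times(\Delta\setminus\mathbf Q)$ is a $G_\delta$ subset of the plane. Put
$$H=\big(W\times\Delta\times\{0\}\big)\cup\Big(\big((D\times\Delta)\setminus G\big)\times(-1,1)\Big).\tag{3}$$
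This set is $\sigma$-compact with convex sections, so Proposition 2.3 c) applies.

- If $\lambda\notin W$, there are no weakly efficient points.
- If $\lambda\in W\setminus D$, all sections equal $\{0\}$. The problem is nice and solvable, and $\lambda\in M$.
- If $\lambda\in D$, the section is $\{0\}$ for $(\lambda,s)\in G$ and $(-1,1)$ otherwise. The second case occurs for rational $s$, so the problem is not nice. It is solvable exactly when the first case occurs, that is, when $\lambda\in M$.

A compact space which is not scattered maps continuously onto $[0,1]$, hence onto $[0,1]^3$. Composing the data with such a map proves b).

a) Take the family on $[0,1]^3$ just constructed. Its constraints are equivalent to those indexed by a countable dense set, say $f_n(\lambda,x)\ge0$. Formula (1) turns these into an equivalent continuous system on $T$.

c) Let $M\in\mathcal C_{k-1}$ and $m=\min\{k-1,3\}$. By b), $M=M(Y)$ for a convex $\sigma$-compact set $Y\subset[0,1]\times\mathbf R^m$. Take $e_\tau$, $\tau\in T$, from Lemma 2.2 for $Y$. Use the variables $(h,y,u)\in\mathbf R^{m+2}$, the $m+1\le k$ criteria $(h,y)$, and the constraints
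$$h+e_\tau(\lambda,y,u)\ge0,\qquad\tau\in T.\tag{4}$$
This is a Slater family. Its set of values at $\lambda$ is $((0,\infty)\times\mathbf R^m)\cup(\{0\}\times Y_\lambda)$, which has a minimal point exactly when $Y_\lambda$ has one. □

**Corollary 2.5.** *Let $T$ be infinite and metrizable. Then $L_M$ is Borel if and only if $l\le2$ or $N\le3$. For uncountable $T$ the same holds for $L_M\cap\Theta_0$. For countable $T$, the set $L_M\cap\Theta_0$ is Borel if and only if $l\le3$ or $N\le4$.*

Proof. The Borel cases are in Proposition 1.8. In the other cases, apply Theorem 2.4 to an analytic set $M$ which is not Borel. Then $M$ is the preimage of the set in question under the continuous map $\lambda\mapsto\sigma_\lambda$. □

**Corollary 2.6.** *Suppose that $T$ is not scattered, $l\ge3$ and $N\ge4$.*

*a) The sets $\{\lambda:\sigma_\lambda\text{ has the domination property}\}$ arising from Slater families are exactly the coanalytic subsets of $[0,1]$.*

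*b) There is a Slater family with $M=[0,1]$ which admits no Borel map $\lambda\mapsto x(\lambda)\in E(\sigma_\lambda)$.*

Proof. As before, the constructions need only be made for $T=[0,1]^3$, $l=3$ and $N=4$.

a) For the necessity, replace $T$ by its metrizable image under $(B,b,b')$ and use Proposition 1.9.

Conversely, let $R$ be coanalytic. Choose a $G_\delta$ set $G\subset[0,1]\times(\Delta\setminus\mathbf Q)$ with $\operatorname{pr}G=[0,1]\setminus R$. Enumerate $\Delta\cap\mathbf Q$ as $s_1,s_2,\dots$, and put
$$H_{\lambda,s}=\begin{cases}(0,\infty),&(\lambda,s)\in G,\\ [-n,\infty),&s=s_n,\\ [0,\infty),&\text{otherwise.}\end{cases}$$
The set $H$ is $\sigma$-compact, and we apply Proposition 2.3 c). If $\lambda\notin R$, take $s$ with $(\lambda,s)\in G$. No minimal point lies below $(\gamma_\lambda(s),1)$.

If $\lambda\in R$, every section has a least element, so every weakly minimal point lies above a minimal one. Any other $y\in Y_\lambda$ satisfies $\gamma_\lambda(s)<(y_1,y_2)$ for some $s\in\Delta$, hence for infinitely many $s_n$. For a large such $n$, it lies above the minimal point $(\gamma_\lambda(s_n),-n)$.

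b) There are disjoint coanalytic sets $R_-,R_+\subset[0,1]$ which no Borel set separates [2, 35.A]. Choose $G_\delta$ sets $G_\pm\subset[0,1]\times(\Delta\setminus\mathbf Q)$, contained in $\{\pm s>0\}$, with $\operatorname{pr}G_\pm=[0,1]\setminus R_\pm$. Use (3) with $G=G_-\cup G_+$ and $W=D=[0,1]$. Then $M=[0,1]$.

The first coordinate $s(\lambda)$ of an efficient point $x(\lambda)$ satisfies $(\lambda,s(\lambda))\in G$. So $\{\lambda:s(\lambda)>0\}$ contains $R_-$ and misses $R_+$. It cannot be Borel. □

**Remark 2.7.** System (4) also works on $T=[0,1]$ with $C^\infty$ data. Thus, for $N=5$ and $l=4$, every analytic subset of $[0,1]$ is the solvability set of a smooth Slater family indexed by an interval. Smoothness cannot be strengthened to real analyticity. For data analytic near a cube, the sets $M$, $W$ and $D$ are first-order definable from restricted analytic functions. By [14], such subsets of the line are finite unions of points and intervals.

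## REFERENCES

[1] TODOROV, M. I. Linear vector optimization. Properties of the efficient sets. *Serdica*, **18** (1992) 179–185.

[2] KECHRIS, A. S. Classical Descriptive Set Theory. Springer, New York, 1995.

[3] BANK, B., J. GUDDAT, D. KLATTE, B. KUMMER, K. TAMMER. Non-Linear Parametric Optimization. Birkhäuser, Basel, 1983.

[4] BROWN, L. D., R. PURVES. Measurable selections of extrema. *Ann. Statist.*, **1** (1973) 902–912.

[5] BORWEIN, J. M. On the existence of Pareto efficient points. *Math. Oper. Res.*, **8** (1983) 64–73.

[6] HENIG, M. I. The domination property in multicriteria optimization. *J. Math. Anal. Appl.*, **114** (1986) 7–16.

[7] JIAO, L., J. H. LEE, T.-S. PHAM. Pareto optimality under nondegeneracy at infinity. arXiv:2610.24983 (2026).

[8] KAUFMAN, R. Topics on analytic sets. *Fund. Math.*, **139** (1991) 215–229.

[9] HOLICKÝ, P., T. KELETI. Borel classes of sets of extreme and exposed points in $\mathbf R^n$. *Proc. Amer. Math. Soc.*, **133** (2005) 1851–1859.

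[10] KLEE, V. Some characterizations of convex polyhedra. *Acta Math.*, **102** (1959) 79–107.

[11] GOBERNA, M. A., M. A. LÓPEZ. Linear Semi-Infinite Optimization. Wiley, Chichester, 1998.

[12] PEŁCZYŃSKI, A., Z. SEMADENI. Spaces of continuous functions (III). *Studia Math.*, **18** (1959) 211–222.

[13] ROCKAFELLAR, R. T. Convex Analysis. Princeton University Press, Princeton, 1970.

[14] VAN DEN DRIES, L. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.*, **15** (1986) 189–193.
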